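# A Note on Forgetting in Latent Models: A Tight Simulation Lemma for the MuZero Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent model trained by multi-step reward prediction can need exponentially many samples even when the data cover the target policy (Jiang, 2024). We trace this failure to the rate $\kappa$ at which the latent update destroys information. Consider any model with $e^b$ latent states and loss $\varepsilon$ on unrolls of mean length $T$. In every environment, its $H$-step error for a policy with state-action coverage $C$ is
$$O\big(CH\varepsilon+CH^2(\kappa+b/T)\big),$$
and each term is tight up to a logarithm. A second bound requires coverage only inside the learned model. Together they give offline planning from reward prediction, with general function approximation, single-policy coverage and polynomially many samples. The tolerated rate $\kappa\approx H^{-2}$ is optimal up to logarithms for every learner that uses the same information.

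## 1 Background

A Markov model fitted by maximum likelihood (MLE) evaluates a policy accurately whenever the data cover that policy's states and actions. An unrolled latent model, as in MuZero (Schrittwieser et al., 2020), carries a state of its own. Its errors depend on the *pair* of real and latent states, and data that cover the real states need not cover the pairs.

Jiang (2024, Proposition 3) turned this into an exponential lower bound for the multi-step reward prediction loss. That note ends with two directions: extending positive results beyond linear control, and finding useful properties of the *learned* model, such as coverage of its own rollouts. We address both.

- State-action coverage extends to the pairs if the model rarely forgets and is unrolled for long enough. This needs no assumption on the environment or the architecture (Theorem 1), and the resulting bound is tight (Proposition 4).
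- Coverage in the learned model suffices if the *environment* rarely forgets (Theorem 5). Without that condition, even both kinds of coverage together are insufficient (Proposition 9).
- Planning in one fitted model, under a coverage constraint computed in that model, competes with every covered policy (Theorem 6, Corollary 8). The loss needs to tell two states apart only if they *merge*, that is, have the same successor.

**Earlier work.** Havens et al. (2019) justify planning by reward prediction when the loss is small on every action sequence. Tian et al. (2026) give finite-sample guarantees for controllable and observable LQG systems. For hidden states, Zhang and Jiang (2025) assume that future observations reveal the state. The tabular offline guarantee of Cipollone et al. (2023) assumes that all states are pairwise distinguishable, a condition from Ron et al. (1998). Corollary 8 allows exponentially many states, which may be exponentially hard to distinguish. We know of no earlier polynomial guarantee for the loss in this setting.

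Several ideas are borrowed. Lemma 2 is a conditional form of the entropy-increment argument for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). Lossless machines and the accounting of erased information go back to Huffman (1959) and Landauer (1961). Reversibility is also known to help in grammatical inference (Angluin, 1982) and pseudorandomness (Braverman et al., 2014). Our planner uses the halting device of Kidambi et al. (2020) and clipped occupancies as in Huang et al. (2023). Overwritten hidden states also drive the POMDP lower bounds of Jajoo (2026) and Luo et al. (2026).

Three limitations should be stated at the start.

1. The model is evaluated after following the data for a random warm-up period. This cannot be dropped in general (Section 3.2).
2. Stochastic environments are allowed, but our loss is small only if the model can track the reward-relevant state. Hidden noise that matters must therefore appear in the prediction targets.
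3. The results are statistical. We make no claim of computational efficiency.

## 2 Setup and Notation

**Environment.** All spaces are countable. In the true MDP $M^\star$, action $a$ in state $s$ produces a label $y$ and a next state $s'$, drawn jointly from $P^\star(\cdot|s,a)$. The label is what the model must predict. It determines a reward in $[0,1]$ and may also contain observed chance outcomes. We call $u=(a,y)$ a *symbol*. Data come from a stationary policy $\pi_{\mathcal D}$, under which the symbol at $s$ has law $p^\star(\cdot|s)$.

**Latent models.** A model $M$ has a latent space $\mathcal X$, an encoder $\phi$, an update $g$ and a prediction head $p(u|x)=p(a|x)\,p(y|x,a)$. Along a real trajectory it keeps the state
$$x_0=\phi(s_0),\qquad x_{t+1}=g(x_t,u_t).$$
Along an *imagined* trajectory it draws the labels from its own head. There is no decoder.

**Learning setting.** Let $T\ge1$ and $\gamma=T/(T+1)$. Let $\tau$ be an independent time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$, so that $\mathbb E\tau=T$. Unindexed variables $(s,x,u,s',x')$ refer to the data step at time $\tau$. We write $\nu$ for their law and for its marginals and conditionals. The loss is
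$$\varepsilon=\mathbb E_\nu\,\mathrm{TV}\big(p^\star(\cdot|s),\,p(\cdot|x)\big).$$
With uniformly random actions, deterministic binary rewards as labels and deterministic reward predictions, this is the multi-step squared reward loss with geometric weights.

The proofs allow any joint law of $(s_0,x_0)$. Thus $s$ may be a bisimulation of a richer observation read by $\phi$, provided the policies depend on that observation only through $s$.

**Planning and evaluation.** At time $\tau$, a new policy takes over for $H$ steps, which we re-index as $h=0,\dots,H-1$. Its expected *average* reward is $J_{M^\star}$ in the environment and $J_M$ in imagination. Its occupancies are $d^\pi_{M^\star,h}(s,a)$ and $d^\pi_{M,h}(x,a)$.

A *state policy* may use the real states and symbols since the takeover. A *latent policy* may use the latent states and symbols since the takeover, and is executed in $M^\star$ by tracking $x$ with $g$.

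**Forgetting.** Write $\mathrm{Ent}$ for Shannon entropy in nats. The model's *forgetting rate* is
$$\kappa=\mathrm{Ent}(x\mid x',s,u,s').$$
This is the information destroyed by one update that cannot be recovered from the real transition. It is zero if every $g(\cdot,u)$ is injective. It is at most the log-loss of any backward predictor of $x$ from $(x',u)$, which the learner can measure.

**Two elementary facts.** For joint laws $P,Q$ of $(A,B)$, the triangle inequality gives
$$\mathbb E_{A\sim P}\,\mathrm{TV}(P_{B|A},Q_{B|A})\le2\,\mathrm{TV}(P,Q).\tag{1}$$
Let $\ell(s,x,a)$ be the TV distance between the true label law at $(s,a)$ and the predicted one at $(x,a)$. By (1), $\mathbb E_\nu\ell\le2\varepsilon$.

Next, let $\omega(q)=q\,(b+\ln(e/q))$ for $q\le1$, and $\omega(q)=\omega(1)$ for $q>1$. Suppose $X$ takes at most $e^b$ values, and $(X,Y)=(\tilde X,\tilde Y)$ except with probability at most $q$. Then
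$$\mathrm{Ent}(X|Y)\le\mathrm{Ent}(\tilde X|\tilde Y)+\omega(q).\tag{2}$$
To see this, let $E$ indicate disagreement and use $\mathrm{Ent}(X|Y)\le\mathrm{Ent}(E)+\mathrm{Ent}(X|Y,E)$. The case $E=0$ contributes at most $\mathrm{Ent}(\tilde X|\tilde Y)$. The case $E=1$ and the term $\mathrm{Ent}(E)$ together contribute at most $\omega(q)$.

## 3 Error Compounding in Latent Models

### 3.1 A simulation lemma

To imagine a state policy $\pi$, the model needs a latent copy $\hat\pi$ of it, which is the role of a policy head. For an open-loop plan, take $\hat\pi=\pi$.

**Theorem 1.** *Let $M^\star$ be any MDP and $M$ any model with $|\mathcal X|\le e^b$. Suppose that the Markov policies $\pi_h(a|s)$ and $\hat\pi_h(a|x)$ satisfy, for all $h<H$,*
$$d^\pi_{M^\star,h}(s,a)\le C\nu(s,a),\qquad \mathbb E_\nu\mathrm{TV}\big(\pi_h(\cdot|s),\hat\pi_h(\cdot|x)\big)\le\varepsilon .$$
*Then*
$$|J_{M^\star}(\pi)-J_M(\hat\pi)|\le12\,CH\varepsilon+4\,CH^2(\kappa+b/T).$$
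*The same bound holds for the TV distance between the real and imagined symbol sequences.*

The proof has two steps. First, the update nearly carries $\nu(x|s)$ to $\nu(x|s')$ on a typical transition, since otherwise entropy would accumulate in a finite memory. Second, this local property keeps the pair covered along a whole trajectory. We state both steps abstractly, because Section 4 exchanges the roles of $s$ and $x$.

Let $D(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$, so that $D\le\min\{2,\mathrm{KL}\}$. Write $gP$ for the image of a law $P$ under a map $g$.

**Lemma 2.** *Let $(z_t,w_t,e_t)$ be a process independent of $\tau$, in which $e_t$ determines $(z_t,z_{t+1})$ and $w_{t+1}=g_{e_t}(w_t)$. Suppose $w_t$ lies in a fixed set of size at most $e^b$. At time $\tau$, let $\nu_z$ be the law of $w$ given $z$, and put*
$$\Delta(e)=D(g_e\nu_z,\nu_{z'}),\qquad K=\mathrm{Ent}(w|w',e),\qquad I=I(w;e\,|\,z).$$
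*Then $\mathbb E\Delta(e)\le K+b/T$ if $I=0$, and $\mathbb E\Delta(e)\le2(K+b/T)+4I$ in general.*

*Proof.* Let $\nu_e$ be the law of $w$ given $e$. Then
$$\mathbb E\,\mathrm{KL}(g_e\nu_e\,\|\,\nu_{z'})=\mathbb E[-\ln\nu_{z'}(w')]-\mathrm{Ent}(w'|e).$$
We have $\Pr(\tau+1=t)\le\Pr(\tau=t)/\gamma$, and $-\ln\nu_z(w)$ is nonnegative. So the first term is at most $\mathrm{Ent}(w|z)/\gamma\le\mathrm{Ent}(w|z)+b/T$. Since $w'$ is a function of $(w,e)$,
$$\mathrm{Ent}(w'|e)=\mathrm{Ent}(w|e)-K=\mathrm{Ent}(w|z)-I-K .$$
Hence $\mathbb E D(g_e\nu_e,\nu_{z'})\le K+b/T+I$.

If $I=0$, then $\nu_e=\nu_z$ and we are done. In general, data processing gives $\mathbb ED(g_e\nu_e,g_e\nu_z)\le I$, and the triangle inequality for $\sqrt D$ finishes the proof. ∎

When $z$ has probability zero, we choose $\nu_z$ arbitrarily.

**Lemma 3.** *Fix laws $\nu_0,\dots,\nu_n$ and maps $g_0,\dots,g_{n-1}$ on a finite set. Draw $w_0\sim\nu_0$ and set $w_{h+1}=g_h(w_h)$. There is a random time $\sigma$ such that $\{\sigma>h\}$ is determined by $(w_0,\nu_{0:h},g_{0:h-1})$, and*
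$$\Pr(w_h=w,\ \sigma>h)\le4\nu_h(w),\qquad \Pr(\sigma\le n)\le4n\sum_{h<n}D(g_h\nu_h,\nu_{h+1}).$$

*Proof.* Let $W_h=\nu_{h+1}/(g_h\nu_h)$, set to $0$ where the denominator vanishes. Put $\Lambda_h=\prod_{j<h}W_j(w_{j+1})$. By induction on $h$,
$$\mathbb E[\Lambda_h\mathbf 1\{w_h=w\}]\le\nu_h(w).\tag{3}$$
Indeed, if (3) holds at $h$, its left side at $h+1$ is at most $W_h(w)\,(g_h\nu_h)(w)\le\nu_{h+1}(w)$.

Let $\sigma$ be the first $h$ with $\Lambda_h<1/4$, or $\infty$ if there is none. The first claim follows from (3). Also by (3),
$$\mathbb E\big(\sqrt{\Lambda_{h+1}}-\sqrt{\Lambda_h}\big)^2\le\sum_w(g_h\nu_h)(w)\big(\sqrt{W_h(w)}-1\big)^2\le D(g_h\nu_h,\nu_{h+1}).$$
If $\sigma\le n$, then $\sqrt\Lambda$ falls from $1$ to below $1/2$ within $n$ steps, so its squared increments sum to at least $1/(4n)$. Markov's inequality gives the second claim. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $z=s$, $w=x$ and $e=(s,u,s')$. The data policy is Markov, so $I=0$ and $\mathbb E_\nu\Delta\le\kappa+b/T$.

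Run $\pi$ in $M^\star$ while tracking $x_h$. Given $s_0$, the real path is independent of $x_0$. We may therefore condition on the whole path and apply Lemma 3 with $\nu_h=\nu(\cdot|s_h)$ and $g_h=g(\cdot,u_h)$. The law of each transition on the path is at most $C$ times the data law. Averaging over paths gives
$$\Pr(\sigma\le H)\le4CH^2(\kappa+b/T),\tag{4}$$
$$\Pr(s_h=s,\ x_h=x,\ a_h=a,\ \sigma>h)\le4C\,\nu(s,a)\,\nu(x|s)=4C\nu(s,x,a).\tag{5}$$
These two bounds hold for every state policy with coverage $C$, Markov or not.

Now couple the real and imagined symbols maximally at each step. Until they first differ, the imagined latent state is $x_h$. Given the past, they differ at step $h$ with probability at most
$$\mathrm{TV}\big(\pi_h(\cdot|s_h),\hat\pi_h(\cdot|x_h)\big)+\sum_a\pi_h(a|s_h)\,\ell(s_h,x_h,a).$$
The event $\{\sigma>h\}$ is determined by the past. By (5), the probability that it holds and the first difference occurs at $h$ is at most $4C(\varepsilon+2\varepsilon)$. Sum over $h$ and add (4). ∎

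The proof allows $b$ to be replaced by $\mathrm{Ent}(x|s)$. If the latent state is a function of the real state, both this entropy and $\kappa$ vanish, and we recover the linear error accumulation of the classical simulation lemma. The tree model in Jiang's counterexample also has $\kappa=0$. However, it stores one new bit per step, so the memory term stays constant however long it is unrolled.

### 3.2 Is the quadratic term real?

A counter driven by random actions takes about $H^2$ steps to travel a distance that a constant action covers in $H$ steps. This gives a matching example.

**Proposition 4.** *Let $H$ be a multiple of $16$, $C\ge2$ and $T\ge1$. Each of the following holds for some environment, some model and an open-loop target policy with coverage $C$.*

1. *For any $\varepsilon\le1/C$: the loss is $\varepsilon$, $|\mathcal X|=2$, $\kappa=0$, and the error is $\Omega(\min\{1,CH\varepsilon\})$.*
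2. *For any $q\in(0,1]$: the loss is at most $2^{-H/16}$, $b=O(\ln H)$, $\kappa=O\big(q\ln H/(CH^2)\big)$, and the error is at least $3q/8$.*
3. *For any $b\ge c\ln(TH)$, with $c$ an absolute constant: the loss is at most $2^{1-H/16}$, every update is a permutation of at most $e^b$ states, and the error is $\Omega\big(\min\{1,CH^2b/(T\ln H)\}\big)$.*

*Proof.* The real state never changes and all real rewards are $0$. The data policy plays $+1$ and $-1$ with probability $1/C$ each, and otherwise plays a no-op that the model ignores. The model predicts these action probabilities exactly. The target always plays $+1$.

(1) After action $+1$, the model predicts reward $1$ with probability $C\varepsilon$. On label $1$ it moves to an absorbing state that always predicts $1$. This never happens on real data, and it happens with probability $C\varepsilon$ per step in imagination.

(2) Let $m=H/8$. The model keeps a counter and an age $(k,i)$, initially $(0,0)$. Action $a=\pm1$ adds $(a,1)$. If this makes $|k|=m$ or $i=m^2$, the pair is reset to $(0,0)$. The model predicts reward $1$ exactly when $k=i\ge m/2$. That requires the last $m/2$ nonzero actions to be $+1$, so the loss is at most $2^{-m/2}$.

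Under the target, a reset occurs within $2m$ steps from any state. At least six full cycles of length $m$ follow, each predicting reward $1$ on half its steps. The imagined average reward is therefore at least $3/8$.

Under the data policy, $k^2+i$ gains $4/C$ per step in expectation before resetting, and loses at least $m^2$ at each reset. The number $N_t$ of resets in $t$ steps thus satisfies
$$\mathbb EN_t\le4t/(Cm^2).\tag{6}$$
So step $\tau$ is a reset with probability $(1-\gamma)\,\mathbb EN_{\tau+1}\le4/(Cm^2)$. All other steps can be recognized and undone from $(x',u)$, which gives $\kappa\le4\ln(2m^3)/(Cm^2)$.

For general $q$, let the real state be a flag that is on with probability $q$. The encoder copies the flag, and the counter runs only when it is on.

(3) Use the same counter without the flag, but at each reset push the previous pair onto a stack of capacity $B$. Once the stack is full, the model predicts $0$ and only counts nonzero actions, up to $L=\lceil(T+1)H\rceil$. Each action defines a partial injection, which we extend to a permutation. For $c$ large enough, we can take $B=\Theta(b/\ln H)$ with $B\ge20$. The loss grows by at most $\Pr(\tau\ge L)\le e^{-H}$.

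The target causes at most nine resets, so its imagined reward is at least $3/8$ whenever $N_\tau\le B/2$. By (6), this has probability at least $1/2$ given $\tau\le t_0:=BCm^2/16$. Finally, $\Pr(\tau\le t_0)\ge1-e^{-t_0/(T+1)}$. ∎

The third model also shows why a warm-up is needed. With $B=20$ it has $\kappa=0$, and $b/T\to0$ as $T\to\infty$. Yet its error from the initial latent state is at least $3/8$.

## 4 Coverage in the Learned Model

In this section the environment is itself a latent model: $|\mathcal S|\le e^b$ and $s'=f(s,u)$ for some function $f$. This includes every deterministic MDP with at most $e^b$ states. Its forgetting rate is
$$\kappa^\star=\mathrm{Ent}(s\mid s',x,u)\le\mathrm{Ent}(s\mid s',u).$$
We allow a latent policy to *quit* instead of executing its chosen action, forfeiting all remaining reward. Occupancies count only executed actions.

### 4.1 The other direction

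**Theorem 5.** *Let $M$ be any model, with no bound on its memory or forgetting. If a latent policy satisfies $d^{\hat\pi}_{M,h}(x,a)\le C\nu(x,a)$ for all $h<H$, then*
$$|J_{M^\star}(\hat\pi)-J_M(\hat\pi)|\le8CH^2(\kappa^\star+b/T)+48CH^2\omega(\varepsilon).$$

*Proof.* Apply Lemma 2 with $z=x$, $w=s$ and $e=(x,u)$. We can couple $u$ with a symbol $\hat u\sim p(\cdot|x)$ that is independent of $s$ given $x$ and has $\Pr(u\ne\hat u)=\varepsilon$. By (2),
$$\mathrm{Ent}(s|x)=\mathrm{Ent}(s|x,\hat u)\le\mathrm{Ent}(s|x,u)+\omega(\varepsilon).$$
So $I\le\omega(\varepsilon)$, and $\mathbb E_\nu\Delta\le2(\kappa^\star+b/T)+4\omega(\varepsilon)$.

We need two changes of measure.

- Drawing $y$ from $p(\cdot|x,a)$ instead of $\nu(\cdot|x,a)$ moves the law of $(x,u)$ by at most $\mathbb E_\nu\ell\le2\varepsilon$ in TV, by convexity. This raises the mean of $\Delta$ by at most $4\varepsilon$.
- Both $\nu(a|x)$ and $\pi_{\mathcal D}(a|s)$ are within $\varepsilon$ of $p(a|x)$ in expected TV. So the mean of $\ell$ under $\nu(x,a)\nu(s|x)$ is at most $4\varepsilon$.

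Run $\hat\pi$ in imagination, and feed the imagined symbols to $f$, starting from the real $s_0$. Given $x_0$, the imagined path is independent of $s_0$. Condition on this path, up to the time of quitting, and apply Lemma 3 with $\nu_h=\nu(\cdot|x_h)$. The time $\sigma$ is finite with probability at most
$$4CH^2\big(2(\kappa^\star+b/T)+4\omega(\varepsilon)+4\varepsilon\big).$$
Before $\sigma$, the occupancy of $(s_h,x_h,a_h)$ is at most $4C\nu(x,a)\nu(s|x)$.

Couple the real and imagined labels maximally. Until they differ, $s_h$ is the real state and the two runs take the same actions. They first differ before $\sigma$ with probability at most $4CH\cdot4\varepsilon$. Add the two probabilities and use $\varepsilon\le\omega(\varepsilon)$. ∎

Exchanging model and environment in parts 2 and 3 of Proposition 4 shows that the terms in $\kappa^\star$ and $b/T$ are again tight up to a logarithm.

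### 4.2 Planning

Assume the initial state distribution is known, as it is for a fixed initial state. The model can then imagine its own warm-up, drawing whole symbols from $p(u|x)$. Let $\nu_M$ be the resulting law at time $\tau$. The real and imagined warm-ups can be coupled to agree through step $\tau$, except with probability
$$\sum_t\gamma^t\,\mathbb E\,\mathrm{TV}\big(p^\star(\cdot|s_t),p(\cdot|x_t)\big)=(T+1)\varepsilon.\tag{7}$$

For a law $\mu$ on $(x,a)$, call a latent policy *$\mu$-admissible* if its imagined occupancies, started from $x_0\sim\mu$, are all at most $4C\mu$. The planner returns the $\nu_M$-admissible policy $\hat\pi$ of largest imagined reward. This is a linear program over occupancies and uses only $M$. When $\hat\pi$ quits in the real environment, we may continue arbitrarily, since rewards are nonnegative.

**Theorem 6.** *Let $|\mathcal X|\le e^b$. For every state policy $\pi$ with $d^\pi_{M^\star,h}\le C\nu$ for all $h<H$,*
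$$J_{M^\star}(\pi)-J_{M^\star}(\hat\pi)\le36CH^2(\kappa+\kappa^\star+b/T)+200CH^2\omega(\varepsilon)+10CH(T+1)\varepsilon .$$

*Proof.* *Step 1: a good $\nu$-admissible policy exists.* Run $\pi$ while tracking $x_h$, and couple each real label maximally with a label from $p(\cdot|x_h,a_h)$. Stop at the time $\sigma$ of (4)–(5), or after the labels first differ.

Given the past, each imagined label has law $p(\cdot|x_h,a_h)$. So the occupancies of the stopped process satisfy the flow constraints of $M$, and a Markov latent policy with quitting realizes them. Summing (5) over $s$ shows that this policy is $\nu$-admissible. By (4) and (5), its imagined reward is at least
$$J_{M^\star}(\pi)-4CH^2(\kappa+b/T)-8CH\varepsilon .$$

*Step 2: changing the reference law.* Given a $\mu$-admissible policy, start it from $\mu'$ instead. Let it quit initially with probability $(1-\mu(x)/\mu'(x))_+$, and at each pair $(x,a)$ with probability $(1-\mu'(x,a)/\mu(x,a))_+$. The surviving initial mass is $\min\{\mu,\mu'\}$, and each occupancy is at most $4C\min\{\mu,\mu'\}$. So the new policy is $\mu'$-admissible. It loses at most
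$$(1+4CH)\,\mathrm{TV}(\mu,\mu')\le5CH\,\mathrm{TV}(\mu,\mu')$$
in imagined reward.

*Step 3: combining.* Apply Step 2 from $\nu$ to $\nu_M$ to bound the planner's optimum from below. Apply it again to $\hat\pi$, from $\nu_M$ to $\nu$, obtaining a $\nu$-admissible policy $\tilde\pi$. By (7), the two applications cost at most $10CH(T+1)\varepsilon$.

Theorem 5 with coverage $4C$ compares the real and imagined rewards of $\tilde\pi$. Finally, $J_{M^\star}(\hat\pi)\ge J_{M^\star}(\tilde\pi)$, because $\tilde\pi$ differs from $\hat\pi$ only by quitting earlier. Adding the errors gives the claim. ∎

### 4.3 Forgetting what the loss can see

Many environments are irreversible. An agent that walks into a wall, for instance, ends in the same cell as one that has just arrived there. Such a merge is harmless if the loss distinguishes the two earlier states.

Let $F_x$ be the law of the next $k$ symbols that the model generates from $x$. Call the model *$(k,\eta)$-lossless*, for $\eta\in(0,1]$, if
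$$x\ne\tilde x,\quad g(x,u)=g(\tilde x,u),\quad p(u|x)\,p(u|\tilde x)>0\quad\Longrightarrow\quad\mathrm{TV}(F_x,F_{\tilde x})\ge\eta .$$
This is a property of the model alone. It holds for every model with invertible updates, however sparse its rewards. It also holds for every model whose states are pairwise $\eta$-distinguishable within $k$ steps.

**Lemma 7.** *Let $k\le T$. If $M$ is $(k,\eta)$-lossless and $|\mathcal X|\le e^b$, then $\kappa\le\omega(7k\varepsilon/\eta)$. If $M^\star$ is $(k,\eta)$-lossless, the same bound holds for $\kappa^\star$.*

*Proof.* Let $F^\star_s$ be the real law of the next $k$ symbols. Coupling step by step gives
$$\mathbb E_\nu\mathrm{TV}(F^\star_s,F_x)\le\sum_{j<k}\gamma^{-j}\varepsilon\le ek\varepsilon .$$
Also, $\Pr(p(u|x)=0)\le\varepsilon$. So, except with probability $7k\varepsilon/\eta$, we have both $p(u|x)>0$ and $\mathrm{TV}(F_x,F^\star_s)<\eta/2$.

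At most one preimage of $x'$ under $g(\cdot,u)$ has both properties. Hence $x$ can be guessed from $(x',s,u)$ with that error probability, and (2) applies. The argument for $\kappa^\star$ is symmetric. ∎

**Corollary 8.** *Fix $\alpha,\delta\in(0,1)$. Let $\mathcal M$ be a finite class of models with at most $e^b$ states each, containing $M^\star$. Suppose that either*

1. *every member is $(k,\eta)$-lossless; or*
2. *every member has $\mathrm{Ent}(x|x',u)\le\alpha/(200CH^2)$ under its own law $\nu_M$ (in this case set $k=\eta=1$).*

*Take $T=\max\{k,\,200CH^2b/\alpha\}$. Fit one model by MLE on the symbols of $n$ independent episodes $(s_0,u_0,\dots,u_\tau)$, and run the planner. For some*
$$n=\mathrm{poly}(C,H,b,k,1/\eta,1/\alpha)\cdot\ln(|\mathcal M|/\delta),$$
*with probability at least $1-\delta$, we have $J_{M^\star}(\hat\pi)\ge J_{M^\star}(\pi)-\alpha$ for every state policy $\pi$ with coverage $C$.*

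*Proof.* In a finite class of conditional laws that contains the truth, the MLE has expected squared TV error at most $2\ln(|\mathcal M|/\delta)/n$ with probability $1-\delta$ (Agarwal et al., 2020). Apply this to the law of $u_{0:\tau}$ given the initial observation and $\tau$. These two and $u_{0:\tau-1}$ determine $s_\tau$ and $x_\tau$. So (1) gives
$$\varepsilon\le2\sqrt{2\ln(|\mathcal M|/\delta)/n}.$$

In case 1, Lemma 7 bounds $\kappa$ and $\kappa^\star$. In case 2, $\kappa^\star\le\alpha/(200CH^2)$ directly. By (2) and (7), $\kappa$ exceeds this bound by at most $\omega((T+1)\varepsilon)$.

Substitute into Theorem 6. The terms that do not involve $\varepsilon$ total at most $0.54\,\alpha$. The others total less than $0.46\,\alpha$ once $1/\varepsilon$ exceeds a polynomial in the stated parameters. ∎

### 4.4 Above the threshold

Case 2 tolerates forgetting at a rate of order $H^{-2}$. At a rate $\theta\gg(\ln H)^2/H^2$, no choice of loss on the symbols gives a polynomial guarantee.

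**Proposition 9.** *Let $H$ be a multiple of $400$, $T\ge H^2$ and $100/H^2\le\theta\le1/(100H)$. There are two environments $M_\pm$ with $2H$ states, three actions and $\mathrm{Ent}(s|s',u)\le\theta$, with the following property. Consider any learner that sees the initial states and symbols of its training episodes and of its test episode. If the expected number $N$ of training steps satisfies*
$$N+T\le\tfrac1{300}\exp\big(H\sqrt\theta/1600\big),$$
*then in one of the environments its expected reward is at least $1/20$ below that of a state policy with coverage $1212$.*

*Proof.* *Construction.* Let $m=H/400$. The state is a position $j$ on the cycle $\mathbb Z_H$ and a token $z\in\{\pm1\}$, and is initially uniform. Actions move $j$ by $-1$, $0$ or $1$, and the data policy is uniform. The zones $Z_{+1}$ and $Z_{-1}$ consist of the sites within distance $m$ of $0$ and of $H/2$, respectively. The reward is $\mathbf 1\{j\in Z_z\}$.

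Call a site *remote* if it is more than $2m$ from both centres. At each step, with probability $\theta$, the label also shows a fair sign $\xi$ and the token is overwritten. In $M_\beta$, the new token is $\beta\xi$ at remote sites and $\xi$ elsewhere. The state stays uniform under the data policy. Only overwrites lose information, so $\mathrm{Ent}(s|s',u)\le\theta\ln2$.

*A covered policy.* Pick a uniform site in $Z_z$, walk to it by a shortest path, and stay there. The mean distance is $H/4$, and an overwrite occurs with probability at most $\theta H\le0.01$. So the reward is at least $0.74$. At any step, each position has probability at most $2/H+1/(2m+1)\le202/H$. Since $\nu(s,a)=1/(6H)$, the coverage is at most $1212$.

*The data hide $\beta$.* Run both environments with the same randomness. Their labels can differ at a data step only if the walk has moved more than $m$ since the last overwrite. Split according to whether that overwrite is more than $\lceil m/\sqrt\theta\rceil$ steps old. By Hoeffding's inequality, the probability is at most
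$$e^{-m\sqrt\theta}+2e^{-m\sqrt\theta/4}\le\rho:=3e^{-H\sqrt\theta/1600}.$$

*The learner loses time.* Give the learner the same random bits in both runs, and exclude four events:

| Event | Probability at most |
|---|---|
| A training or warm-up label differs | $(N+T)\rho\le0.01$ |
| The warm-up has no overwrite | $1/(1+T\theta)\le0.01$ |
| Its last overwrite is at a non-remote site | $(8m+2)/H\le0.025$ |
| An overwrite occurs after the takeover | $0.01$ |

Outside these events the two tokens are opposite, and the learner moves identically in both runs until it is first in a zone. In one run that zone is the wrong one, and the other zone is at least $H/2-2m$ steps away.

Let $d_0$ be the distance to the nearest zone at the takeover, so $\mathbb Ed_0\ge H/8-m$. Averaged over the two runs, at least $d_0+H/4-m$ steps earn nothing. The expected fraction of such steps is therefore at least $3/8-2m/H-0.055=0.315$. In one of the environments, the reward is at most $0.685$. ∎

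Now take $M_+$ as the learned model and $M_-$ as the environment. The loss is at most $\rho$. The policy above, driven by the latent token, has constant coverage both in the model and in the environment. Its imagined reward is at least $0.74$. Its real reward is at most $0.06$, because outside the last three events it walks to the wrong zone. Coverage in the learned model thus excludes Jiang's tree example, but does not by itself repair the loss.

## 5 Discussion

The two notions of coverage play symmetric roles: coverage on one side controls the pair of states when the other side rarely forgets. Both conditions on the model are open to the learner. A backward predictor bounds $\kappa$, and the planner imposes coverage in the model directly. Invertible updates, or a backward-prediction penalty, are therefore natural regularizers for this loss.

The results also say how far to unroll. For invertible models, a length of order $CbH^2$ suffices, and Proposition 4 shows that it is needed in the worst case, up to a logarithm. This is far longer than the unrolls used in practice, so a worst-case guarantee for short unrolls must use further structure.

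The threshold $H^{-2}$ is a worst-case statement, and a particular model may forget quickly and still be accurate. Lemma 7 identifies one kind of harmless merge. It remains open to characterize all of them, and to handle reward-relevant noise that never appears in the labels.
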